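# Finite-Time Blow-up of the Time Consistent Mean-Variance Policy under Smooth Time- and Wealth-Dependent Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time consistent mean-variance policies in continuous time are known when the trade-off between mean and variance is constant, proportional to wealth, or piecewise linear around a target. We show that for a general smooth trade-off they need not exist. In every Black–Scholes market with a nonzero risk premium, and on every horizon, we construct a strictly positive $C^\infty$ trade-off function of time and wealth, bounded with all its derivatives, whose time consistent policy blows up. The policy exists and is unique after a date $t^*$, but at one wealth level its stock position grows like $(t-t^*)^{-1/3}$. Hence there is no time consistent policy on the whole horizon. Uniqueness and nonexistence refer to continuous feedback policies that are Lipschitz in wealth and whose first two moments are $C^{1,2}$. Such trade-offs exist arbitrarily close, in the supremum norm, to any positive constant. Finally, we extend the result to several assets with a convex cone constraint that permits a positive excess return. The construction uses the dependence of the trade-off on time.

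**Key Words:** state-dependent risk aversion, mean-variance formulation, time consistent policy, extended HJB system, blow-up.

## 1 Introduction

A mean-variance investor who holds wealth $x$ at time $t$ ranks portfolio policies by

$$
(MV_t(\gamma)):\qquad \min\ \ \mathrm{Var}_{t,x}(X_T)-\gamma(t,x)\,\mathbb E_{t,x}[X_T].
$$

Here $X_T$ is the terminal wealth. The trade-off $\gamma\ge0$ describes the investor's risk aversion, a larger value meaning less aversion. The problems posed at different dates disagree with each other. Following Strotz (1955), one therefore looks for a time consistent policy, from which the investor never wishes to deviate, given that it will be followed later.

Basak and Chabakauri (2010) found this policy for constant $\gamma$. Björk, Murgoci and Zhou (2014) derived an extended Hamilton–Jacobi–Bellman (HJB) system for a general wealth-dependent trade-off and solved it when $\gamma$ is proportional to wealth. Hu, Jin and Zhou (2012) treated affine $\gamma$ under an open-loop definition. Cui, Li, Li and Shi (2014) observed that linear trade-offs can become negative and argued for leaving the linear class. In discrete time they solved the time- and wealth-dependent model

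$$
\gamma(t,x)=\gamma_t^+(x-W_t)^++\gamma_t^-(W_t-x)^+, \tag{1}
$$

where $W_t$ is a discounted target and the two terms represent the house money and break-even effects. Cui, Xu and Zeng (2016) solved a continuous-time version. All these solutions rest on a symmetry in wealth, which a general $\gamma$ lacks.

This leaves a basic question. Does every smooth positive trade-off have a time consistent policy? Existence for extended HJB systems was raised as an open problem by Björk, Khapko and Murgoci (2017), and the general results that we know do not answer our question. Yong (2012) and Possamaï and Rodriguez Polo (2026) obtain well-posedness when the volatility is not controlled. With controlled volatility and state-dependent preferences, Lei and Pun (2023) prove local well-posedness, and global well-posedness provided that an a priori estimate holds. Lü, Ma and Wang (2026a) prove global well-posedness for uniformly elliptic problems whose costs depend on the initial time. Their counterexample (2026b) concerns non-exponential discounting with a degenerate diffusion and a compact control set.

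We show that the answer is negative within the classical class of Lipschitz feedback policies with $C^{1,2}$ moments. The market is Black–Scholes and only the scalar function $\gamma(t,x)$ is ours to choose. The failure is also dense. Every continuous nonnegative trade-off that is constant for large $|x|$ is a uniform limit of smooth positive trade-offs without a time consistent policy.

Our starting point is the *induced trade-off* of Cui, Li, Wang and Zhu (2012), which motivated (1): one fixes a policy and asks which risk aversion explains it. Related moving preferences appear in Karnam, Ma and Zhang (2017) and Kováčová and Rudloff (2021). Those works start from a pre-committed optimum. We start from a policy that blows up, and the difficulty is to make its induced trade-off infinitely differentiable at the singular point.

Section 2 formulates the problem. Section 3 states the main results, and Section 4 extends them to cone constrained markets. Section 5 shows the mechanism in an explicit example, and Section 6 concludes. The proofs are in the Appendix.

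## 2 Market Setting and Problem Formulation

The market has a bank account with constant rate $r$ and a stock with constant drift $\mu_S\ne r$ and volatility $\sigma_S>0$. Let $\theta=(\mu_S-r)/\sigma_S$, and let $\pi$ be the amount held in the stock. We measure wealth by $e^{r(T-t)}X_t$, time by $\theta^2t$, and the position by $u=e^{r(T-t)}\sigma_S\pi/\theta$. Keeping the letters $X,t,T$, we obtain

$$
dX_t=u(t,X_t)\,(dt+dB_t), \tag{2}
$$

where $B$ is a Brownian motion. This change of units preserves terminal wealth, the classes defined below, and uniform distances between trade-offs.

A smooth function of $(t,x)$ is *rapidly decreasing* if it and all its derivatives are $O(|x|^{-N})$ for every $N$, uniformly in $t$. Let $\Gamma$ be the set of strictly positive functions on $[0,T]\times\mathbb R$ that are the sum of a positive constant and a rapidly decreasing function.

For a policy $u$, write

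$$
g(t,x)=\mathbb E_{t,x}[X_T],\qquad h(t,x)=\mathbb E_{t,x}[X_T^2],\qquad v=h-g^2,\qquad J(t,x;u)=v-\gamma g .
$$

A policy is *admissible* on $[t_1,T]$ if it is continuous, Lipschitz in $x$ uniformly in $t$, and $g,h\in C^{1,2}([t_1,T)\times\mathbb R)$. It may be unbounded and may change sign. For such a policy,

$$
\mathcal L^ug=\mathcal L^uh=0,\qquad g(T,x)=x,\quad h(T,x)=x^2,\qquad \mathcal L^u=\partial_t+u\,\partial_x+\tfrac12u^2\partial_{xx}. \tag{3}
$$

Let $u^{\hat u,\delta}$ hold the constant position $\hat u$ on $[t,t+\delta)$ and follow $u$ afterwards. An admissible policy is *time consistent* on $[t_1,T]$ if

$$
\liminf_{\delta\downarrow0}\frac{J(t,x;u^{\hat u,\delta})-J(t,x;u)}{\delta}\ge0\qquad\text{for all } t\in[t_1,T),\ x\in\mathbb R,\ \hat u\in\mathbb R .
$$

This is the usual definition; see He and Zhou (2021). Put

$$
\lambda=2g+\gamma,\qquad P=\lambda g_x-h_x,\qquad D=h_{xx}-\lambda g_{xx}. \tag{4}
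$$

By Itô's formula, the quotient above converges to $(\frac12D\hat u^2-P\hat u)-(\frac12Du^2-Pu)$. Time consistency is therefore equivalent to

$$
u(t,x)\in\mathop{\rm argmin}_{\hat u\in\mathbb R}\ \big\{\tfrac12D(t,x)\,\hat u^2-P(t,x)\,\hat u\big\}. \tag{5}
$$

Relations (3)–(5) form the extended HJB system.

## 3 Blow-up of the Time Consistent Policy

Call a policy *smooth* on $[t_1,T]$ if it is $C^\infty$, strictly positive, and equal to a constant $u_\infty$ for large $|x|$. A smooth policy is admissible and satisfies $\inf g_x>0$ (Appendix A). If $\inf(g_x+ug_{xx})>0$, we define its induced trade-off by

$$
\gamma^u=\frac{h_x+uh_{xx}}{g_x+ug_{xx}}-2g. \tag{6}
$$

This is the only trade-off for which $uD=P$. We call $u$ *implementable* if, in addition, $\inf P>0$ for $\gamma=\gamma^u$. Then $D=P/u>0$, so $u$ is time consistent for $\gamma^u$. For example, a positive constant policy is implementable, with $\gamma^u=P=2u$.

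The first proposition shows that an implementable policy has no competitor.

**Proposition 3.1.** *Let $\gamma\in\Gamma$. If $\bar u$ is implementable on $[t_1,T]$ and $\gamma^{\bar u}=\gamma$ there, then $\bar u$ is the only time consistent policy on $[t_1,T]$.*

Proof. See Appendix B. $\Box$

To obtain blow-up we must drive $D$ to zero while $P$ stays positive. We cannot simply prescribe $\gamma$ in (4) to this end, because $g$ and $h$ respond at the rate $u^2=P^2/D^2$. The following heuristic explains our choice. Suppose that near some point $g$ is strictly convex and $h-\lambda^*g$ is nearly affine in $x$, for a constant $\lambda^*$. Then $D\approx(\lambda^*-\gamma-2g)g_{xx}$ and $g_t\approx-\frac12u^2g_{xx}$, so

$$
D_t\approx g_{xx}^2P^2/D^2 .
$$

Backward in time, $D^3$ then reaches zero linearly. The next proposition creates this situation at an arbitrarily small cost in the trade-off.

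**Proposition 3.2.** *Let $u^0$ be implementable on $[t^*,T]$, and let $x^*\in\mathbb R$ and $\varepsilon>0$. There is an implementable $u^1$ on $[t^*,T]$, with the same $u_\infty$ and $\sup|\gamma^{u^1}-\gamma^{u^0}|\le\varepsilon$, and a number $\lambda^*$, such that at $(t^*,x^*)$*

$$
g_{xx}>0,\qquad D/g_{xx}<\varepsilon,\qquad \partial_x^j(h-\lambda^*g)=0\quad(j=2,3,4). \tag{7}
$$

Proof. See Appendix C. $\Box$

The third proposition is the central step.

**Proposition 3.3.** *Let $u^1$ be implementable on $[t^*,T]$ and satisfy (7). There is a policy $u$ on $(t^*,T]\times\mathbb R$, with the same $u_\infty$, that has the following properties.*

*(a) It is implementable on $[t_1,T]$ for every $t_1\in(t^*,T)$. The functions $g-x$ and $v$ are bounded on $(t^*,T]\times\mathbb R$.*

*(b) For some $\kappa>0$, as $(t,x)\to(t^*,x^*)$,*

$$
u(t,x)=\frac{1+o(1)}{\big(\kappa(t-t^*)+(x-x^*)^{12}\big)^{1/3}}. \tag{8}
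$$

*(c) The function $\gamma^u-2u_\infty$ extends to a rapidly decreasing $C^\infty$ function on $[t^*,T]\times\mathbb R$, and $\sup|\gamma^u-\gamma^{u^1}|\le2\varepsilon$.*

Proof. See Appendix D. $\Box$

Together, these propositions give our main result.

**Theorem 3.1.** *Let $\gamma_0\ge0$ be continuous on $[0,T]\times\mathbb R$ and equal to a constant for large $|x|$. Let $x^*\in\mathbb R$ and $\varepsilon>0$. Let $t^*\in(0,T)$ be sufficiently close to $T$; if $\gamma_0$ is constant, any $t^*\in(0,T)$ is allowed. Then there are $\gamma\in\Gamma$ with $\sup|\gamma-\gamma_0|<\varepsilon$ and a policy $u$ on $(t^*,T]\times\mathbb R$ such that:*

*(i) for every $t_1\in(t^*,T)$, $u$ is the unique time consistent policy on $[t_1,T]$;*

*(ii) $u$ blows up at $(t^*,x^*)$ according to (8), while the expected gain $g-x$ and the variance $v$ stay bounded;*

*(iii) for $0\le t_1\le t^*$, no admissible policy is time consistent on $[t_1,T]$.*

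Proof. See Appendix E. $\Box$

**Remark 3.1.** By (i) and (ii), the time consistent position cannot be bounded in terms of an upper bound on the horizon, a positive lower bound on $\gamma$, and bounds on $\gamma$ and its derivatives. The a priori estimate that a continuation argument would need is thus false for this system.

**Remark 3.2.** On any bounded range of wealth, $\gamma_0$ may coincide with (1), provided $\gamma_t^\pm$ and $W_t$ are continuous. The approximation is in the supremum norm only. Indeed, at $(t^*,x^*)$ our trade-off has the Taylor series of a time-independent concave quadratic with slope $-2g_x<0$; see (23). The singularity therefore occurs where the investor shows a break-even effect.

**Remark 3.3.** The theorem does not decide existence for trade-offs that depend on wealth alone. Nor does it exclude weaker notions of equilibrium that allow locally unbounded positions.

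## 4 Extension to Cone Constrained Markets

Now let there be $n$ stocks with constant coefficients and a nonsingular covariance matrix, and let portfolios be confined to a closed convex cone. No-shorting is an example. Assume that some feasible portfolio has a positive expected excess return. After a linear change of the portfolio coordinates,

$$
dX_t=\mathbf u'(\boldsymbol\theta\,dt+d\mathbf B_t),\qquad \mathbf u\in\mathcal A,
$$

for a closed convex cone $\mathcal A$. The projection $\hat{\boldsymbol\theta}$ of $\boldsymbol\theta$ on $\mathcal A$ is nonzero, and we scale time so that $|\hat{\boldsymbol\theta}|=1$. Admissibility and time consistency are defined as before, with policies and deviations in $\mathcal A$.

**Theorem 4.1.** *Theorem 3.1 holds in this market with the same $\gamma$ and with the policy $u\hat{\boldsymbol\theta}$.*

Proof. See Appendix F. $\Box$

## 5 An Explicit Example

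The mechanism can be seen in closed form if the terminal payoff is changed. This example is not used in the proofs. For $x<W$, take the break-even trade-off $\gamma(x)=2\sqrt{W-x}$. Apply the mean-variance criterion to the payoff $-\alpha_T\sqrt{W-X_T}$, where $\alpha_T>1$. The functions

$$
g=-\alpha(t)\sqrt{W-x},\qquad h=\beta(t)(W-x),\qquad u=k(t)(W-x)
$$

solve the corresponding system as long as $\alpha>1$ and

$$
\alpha'=\Big(\frac k2+\frac{k^2}8\Big)\alpha,\qquad \beta'=k\beta,\qquad k=\frac{2(\beta-\alpha^2+\alpha)}{\alpha(\alpha-1)},\qquad \alpha(T)=\alpha_T,\quad\beta(T)=\alpha_T^2 .
$$

Since $(\log(\beta/\alpha^2))'=-k^2/4$, we have $\beta\ge\alpha^2$ for $t\le T$. Hence $k\ge2/(\alpha-1)$ and $((\alpha-1)^3)'\ge3/2$. Going backward, $\alpha$ reaches $1$ and $k$ becomes infinite within time $\frac23(\alpha_T-1)^3$.

In economic terms, the convexity of $g$ rewards volatility. The resulting rise of the mean weakens the local penalty $D$ on volatility, which invites a still larger position. In Theorem 3.1 the payoff is wealth itself, and the convexity comes from the investor's own later decisions.

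## 6 Conclusions

A positive, smooth, and even nearly constant trade-off function of time and wealth need not have a classical time consistent mean-variance policy. The position can become infinite at a single date and wealth level, although expected gain and variance stay bounded. A general existence theory must therefore restrict the trade-off further, bound the positions, or weaken the notion of solution. Whether a time-independent trade-off can cause blow-up for the payoff $X_T$ remains open.

## Appendix

### Appendix A: Two Linear Estimates

All equations are solved backward in time. We use the maximum principle for polynomially bounded solutions, Gaussian bounds, and interior estimates (Friedman, 1964). The interior estimates concern a uniformly parabolic equation on a rectangle, with coefficients bounded in every $C^j$. Away from the lateral sides and the final time, each derivative of a solution is bounded by a constant times the sum of its supremum and a $C^j$ norm of the source, for a suitable $j$.

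The letters $c,C$ denote positive constants. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. The norm $\|\cdot\|_{C^2}$ is taken in the space variable, and

$$
\|w\|_*=\sup_x e^{|x|}\big(|w|+|w_x|+|w_{xx}|\big).
$$

**Lemma A.1.** *Let $\alpha,\beta,\Theta$ be smooth and bounded with all their derivatives, with $\inf\alpha>0$ and $\sup_t\|\Theta\|_*<\infty$. If $w$ is polynomially bounded, $w_t+\beta w_x+\alpha w_{xx}=\Theta$ and $w(T,\cdot)=0$, then, with an absolute constant $C$,*

$$
\|w(t)\|_*\le C\exp\Big(C\int_t^T(\|\alpha\|_{C^2}+\|\beta\|_{C^2})\Big)\int_t^T\|\Theta\|_* .
$$

Proof. The functions $w_j=\cosh x\,\partial_x^jw$, $j=0,1,2$, are bounded by the Gaussian estimates. Each solves a parabolic equation with leading coefficient $\alpha$, bounded drift, and a source of size at most

$$
C\|\Theta\|_*+C(\|\alpha\|_{C^2}+\|\beta\|_{C^2})\sum_{i\le j}|w_i| .
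$$

Apply the maximum principle and Gronwall's inequality. $\Box$

For two policies, set

$$
\operatorname{dist}_t(u,u^0)=\int_t^T\big(\|u-u^0\|_{C^2}+\|u^2-(u^0)^2\|_{C^2}\big).
$$

**Lemma A.2.** *Let $u,u^0$ be smooth policies that agree for $x$ outside a bounded interval $I$. If $\operatorname{dist}_t(u,u^0)\le1$, then*

$$
\|(g-g^0)(t)\|_*+\|(h-h^0)(t)\|_*\le C\operatorname{dist}_t(u,u^0),
$$

*where $C$ depends only on $u^0$ and $I$.*

Proof. For $F=g$ or $h$,

$$
\mathcal L^u(F-F^0)=-(u-u^0)F^0_x-\tfrac12\big(u^2-(u^0)^2\big)F^0_{xx}. \tag{9}
$$

Apply Lemma A.1. $\Box$

The constant policy $u_\infty$ has moments $g^\infty=x+u_\infty(T-t)$ and $h^\infty=(g^\infty)^2+u_\infty^2(T-t)$. For a smooth policy, $g-g^\infty$ and $h-h^\infty$ are bounded in $\|\cdot\|_*$ by Lemma A.1. For large $|x|$ they solve a constant-coefficient equation with zero terminal data, so the interior estimates show that they are rapidly decreasing. Also $g_x=\mathbb E[\partial_xX_T]>0$, and $g_x\to1$ at infinity. Hence $\inf g_x>0$.

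### Appendix B: The Proof of Proposition 3.1

Let $u$ be time consistent on $[t_1,T]$. Bars refer to $\bar u$. Let $t_2\in[t_1,T]$ be the smallest time such that $u=\bar u$ on $(t_2,T)$, and suppose that $t_2>t_1$. The moments of the two policies agree at $t_2$. We show that $u=\bar u$ on $[t_2-\delta,t_2]$ for small $\delta$, which is a contradiction.

Put $m=g-x$ and $U=v-\gamma m$. From (3) and (4),

$$
U_t=uP-\tfrac12u^2D-\gamma_tm,\qquad P=\gamma-U_x-\gamma_xm,\qquad D=U_{xx}+\gamma_{xx}m+2\gamma_xm_x+2g_x^2 . \tag{10}
$$

*Step 1: $g-\bar g$, $g_x-\bar g_x$ and $v_x-\bar v_x$ tend to zero uniformly in $x$ as $t\uparrow t_2$.*

Let $Z$ be the wealth at $t_2$ under $u$, starting from $(t,x)$. In the formulas of this step, barred functions are evaluated at time $t_2$. Taking suprema over $t\in[t_2-\delta,t_2]$, define

$$
n(x)=\sup_t\|Z-x\|_{L^2},\qquad \omega(x)=\sup_t\mathbb E\big[|\bar m(Z)-\bar m(x)|+|\bar v(Z)-\bar v(x)|\big].
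$$

Wealth is a martingale under the risk-neutral measure. The Cauchy–Schwarz inequality therefore gives $|\mathbb E[Z-x]|\le\sqrt{e^\delta-1}\,\|Z-x\|_{L^2}$.

By (5), $uP-\frac12u^2D\ge0$. Integrating the first identity in (10), we obtain

$$
v(t,x)-\bar v(x)\le C\sup_{t\le t'\le t_2}|g(t',x)-\bar g(x)|\le C\sqrt\delta\,n(x)+C\omega(x).
$$

On the other hand, $v=\mathbb E\bar v(Z)+\mathrm{Var}\,\bar g(Z)$ and $\inf\bar g_x>0$. Thus, for small $\delta$,

$$
v(t,x)-\bar v(x)\ge c\|Z-x\|_{L^2}^2-\omega(x).
$$

Hence $n^2\le C(\delta+\omega)$. The functions $\bar m,\bar v$ are bounded, so $n$ is bounded. They also have limits at infinity, so Chebyshev's inequality gives $\omega(x)\to0$ as $|x|\to\infty$, uniformly in small $\delta$. Together with the standard bound $n(x)\le C\sqrt\delta(1+|x|)$, this shows that $\sup_x n(x)\to0$ as $\delta\to0$.

Because $u$ is Lipschitz, the difference quotients of $Z$ in $x$ are within $C\sqrt\delta$ of $1$ in $L^4$. If $Y$ is a weak limit point of these quotients, then

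$$
g_x=\mathbb E[\bar g_x(Z)Y],\qquad v_x=\mathbb E[\bar v_x(Z)Y]+2\,\mathrm{Cov}\big(\bar g(Z),\bar g_x(Z)Y\big).
$$

These identities and $g=\mathbb E\bar g(Z)$ prove Step 1.

*Step 2: an energy estimate.* Let

$$
\phi=U-\bar U,\quad \xi=g-\bar g,\quad \Delta=u-\bar u,\quad A=|\phi_x|+|\xi|,\quad \Lambda=\min(\Delta^2,|\Delta|).
$$

By Step 1, $A$ and $\xi_x$ are uniformly small, and $c\le P\le C$. Then (5) forces $D>0$ and $u=P/D>0$. Subtracting the two versions of (10) gives

$$
\phi_t=\tfrac12P\Delta+O(A),\qquad \phi_{xx}=-\frac{P\Delta}{u\bar u}+O(A+|\xi_x|).
$$

We claim that

$$
\phi_t\phi_{xx}+2|\phi_t\phi_x|\le-c\Lambda+C(A^2+u^2\xi_x^2). \tag{11}
$$

Where $|\Delta|\le\bar u/2$, the policy $u$ is bounded above and away from zero, and (11) follows from Young's inequality. Elsewhere $|\Delta|\ge c$ and $|\Delta|/u\ge1/3$. There $\phi_t$ and $\phi_{xx}$ have opposite signs, with $|\phi_t|\ge c|\Delta|$ and $|\phi_{xx}|-2|\phi_x|\ge c$. So (11) holds there too.

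Let $\varpi=(1+x^2)^{-2}$, so that $|\varpi'|\le2\varpi$. Integration by parts and (11) give

$$
-\frac{d}{dt}\,\frac12\int\phi_x^2\varpi\le\int\big(-c\Lambda+CA^2+Cu^2\xi_x^2\big)\varpi. \tag{12}
$$

By (9), $\mathcal L^u\xi=O(|\Delta|)$, since $u$ grows at most linearly and $\bar g_{xx}$ is rapidly decreasing. Also $|(u^2\varpi)_x|\le Cu\varpi$. Therefore

$$
-\frac{d}{dt}\,\frac12\int\xi^2\varpi\le\int\big(-\tfrac14u^2\xi_x^2+C\xi^2+C|\Delta||\xi|\big)\varpi. \tag{13}
$$

Both inequalities are meant in time-integrated form. To justify them, first use the weight $\varpi\chi(x/R)$. The terms containing $\chi'$ vanish as $R\to\infty$, because $\phi_t$ and $u$ are $O(1+|x|)$ while $\phi_x,\xi,\xi_x$ are bounded.

Add a large multiple of (13) to (12) to remove the term $u^2\xi_x^2$. For any $\epsilon>0$ we have $|\Delta||\xi|\le\epsilon\Lambda+\xi^2/\epsilon$ once $|\xi|\le\epsilon$. After decreasing $\delta$, the term $|\Delta||\xi|$ is thus absorbed by half of $c\Lambda$. Gronwall's inequality gives $\phi_x=\xi=0$, and then $\Lambda=0$. $\Box$

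### Appendix C: The Proof of Proposition 3.2

We use coordinates centered at $(t^*,x^*)$ and put $u_*=u^0(0,0)$.

*Step 1: making $g_{xx}(0,0)$ large.* Choose $\psi\in C_c^\infty((0,1)\times(-1,1))$ so that the solution of

$$
\phi_z+\tfrac12u_*^2\phi_{yy}=-\psi,\qquad \phi(1,\cdot)=0,
$$

satisfies $u_*^2\phi_{yy}(0,0)=1$. This is possible because $\phi_{yy}(0,0)$ is the integral of $\psi$ against a second derivative of the heat kernel.

Let $u\le2\sup u^0$ be a smooth policy with $u(0,0)=u_*$. For small $\delta$ and $\ell$, put

$$
\tilde u=u\,\big(1+\delta\psi(t/\ell^2,x/\ell)\big).
$$

For $F=g$ or $h$, let $\mu(F)=(F_x+u_*F_{xx})(0,0)$ and $C_F=|F_x(0,0)|+|\mu(F)|$. By (9), the function $w(z,y)=\ell^{-2}(\tilde F-F)(\ell^2z,\ell y)$ vanishes for $z\ge1$ and satisfies

$$
w_z+\ell\tilde uw_y+\tfrac12\tilde u^2w_{yy}=-\delta\psi u(F_x+uF_{xx})-\tfrac12\delta^2\psi^2u^2F_{xx}.
$$

The derivatives of $\phi$ have Gaussian decay. Applying Lemma A.1 to $w-\delta u_*\mu(F)\phi$, we get

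$$
\sup_{0\le z\le1}\|w-\delta u_*\mu(F)\phi\|_*\le C\delta^2C_F+o(1)\qquad(\ell\to0),
$$

where $C$ depends only on $u^0$ and $\psi$. Consequently $F$ and $F_x$ change by $o(1)e^{-|x|/\ell}$, and $F_{xx}$ changes by at most $(C\delta C_F+o(1))e^{-|x|/\ell}$. Nothing changes for $t\ge\ell^2$, and $\tilde u(0,0)=u_*$. Moreover,

$$
\mu(\tilde F)=(1+\delta)\mu(F)+O(\delta^2C_F)+o(1). \tag{14}
$$

Fix $K>0$ and repeat this operation $n=\lfloor K/\delta\rfloor$ times, starting from $u_0=u^0$. At each step choose $\ell$ so small that the perturbations have disjoint supports and the $o(1)$ terms are below $\delta^2$. With $\lambda^0=2g^0+\gamma^{u^0}$, define for the $i$-th policy

$$
M_i=\partial_xg_i+u_i\partial_x^2g_i,\qquad N_i=\partial_xh_i+u_i\partial_x^2h_i-\lambda^0M_i .
$$

Then $N_0\equiv0$. By (14) and the discrete Gronwall inequality, for $i\le n$,

$$
M_i(0,0)=(1+\delta)^iM_0(0,0)+O_K(\delta),\qquad N_i(0,0)=O_K(\delta),
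$$

and all the numbers $C_F$ are $O_K(1)$.

The changes away from the origin do not accumulate. Before step $i+1$, take a neighborhood of the origin on which $M_i$ and $N_i$ oscillate by less than $\delta$. Decrease $\ell$ so that they change by at most $\delta^2$ outside it. Inside it, they change by $O_K(\delta)$ and so end within $O_K(\delta)$ of their previous values at the origin. Since $n\delta^2\le K\delta$, it follows that

$$
\inf M_n\ge\inf M_0-O_K(\delta),\qquad \sup|N_n|=O_K(\delta).
$$

Thus $\lambda_n-\lambda^0=N_n/M_n=O_K(\delta)$. The induced trade-off and $P$ also change by $O_K(\delta)$, uniformly. So $u_n$ is implementable for small $\delta$. At the origin, as $\delta\to0$,

$$
D=P/u_*\to P^0/u_*,\qquad g_{xx}\to(e^KM_0-g_x^0)/u_* .
$$

Taking $K$ large and then $\delta$ small gives the first two conditions in (7), with a change of at most $\varepsilon/2$ in the trade-off.

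*Step 2: the remaining conditions.* Write $u$ for $u_n$. Put $\lambda^*=(h_{xx}/g_{xx})(0,0)$ and $f=h-\lambda^*g$. At the origin,

$$
f_{xx}=0,\qquad f_x=-P-g_xD/g_{xx}<0. \tag{15}
$$

Let $f_3x^3+f_4x^4$ be the cubic and quartic Taylor terms of $f(0,\cdot)$, and set

$$
k=\chi(t/\ell^2)\chi(x/\ell)(f_3x^3+f_4x^4),\qquad \tilde f=f-k .
$$

We read a new policy off $\tilde f$, in the manner of Dupire (1994). The equation $\mathcal L^{u+\Delta}\tilde f=0$ is

$$
(\tilde f_x+u\tilde f_{xx})\Delta+\tfrac12\tilde f_{xx}\Delta^2=\mathcal L^uk .
$$

On the support of $k$, the coefficient of $\Delta$ is bounded away from zero by (15). There, both $\partial_x^j\mathcal L^uk$ and $\partial_x^j\tilde f_{xx}$ are $O(\ell^{1-j})$ for $j\le2$. For small $\ell$, the small root $\Delta$, extended by zero, is smooth and satisfies $\partial_x^j\Delta=O(\ell^{1-j})$.

Put $u^1=u+\Delta$. Then $\operatorname{dist}_0(u^1,u)=O(\ell)$. By Lemma A.2, for small $\ell$ the policy $u^1$ is implementable, retains the two strict inequalities, and changes the trade-off by at most $\varepsilon/2$. Uniqueness for the Cauchy problem gives $h^1-\lambda^*g^1=\tilde f$. This proves (7). $\Box$

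### Appendix D: The Proof of Proposition 3.3

We first solve the system up to an error that vanishes to infinite order at the singular point. Improving an approximate singular solution order by order is a familiar device in blow-up constructions; see, for example, Krieger, Schlag and Tataru (2008). We then steer the true moments onto the approximate solution.

Center the coordinates at $(t^*,x^*)$. For any policy write $f=h-\lambda^*g$. Put

$$
a=g^1_{xx}(0,0),\qquad b=-f^1_x(0,0),\qquad \nu=b/a^2,\qquad G(x)=g^1_x(0,0)\,x+\tfrac a2x^2,
$$

$$
s=(3t/\nu)^{1/3},\qquad \sigma=(s^3+x^{12})^{1/3}.
$$

Here $a>0$, and $b>0$ as in (15).

Consider functions that are smooth on a punctured neighborhood of the origin in $\{t\ge0\}$. Let $S^\alpha$ be the class of those with

$$
|\partial_t^i\partial_x^jF|\le C_{ij}\,\sigma^{\alpha-3i-j/4}\qquad\text{for all }i,j .
$$

Since $|x|\le\sigma^{1/4}$, we have $\sigma^\alpha\in S^\alpha$. Call $F$ *flat* if it belongs to every $S^\alpha$. A flat function extends smoothly to the origin.

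*Step 1: an approximate solution.* Substitute $u=1/\rho$, $g=G+p$, $f=-bx+q$ and $\gamma=\lambda^*-2G$, so that $\lambda-\lambda^*=2p$. The equations $\mathcal L^ug=\mathcal L^uf=0$ and $uD=P$ become $R_1=R_2=R_3=0$, where

$$
\begin{aligned}
R_1&=\rho^2p_t+\rho(G'+p_x)+\tfrac12(a+p_{xx}),\\
R_2&=\rho^2q_t+\rho(q_x-b)+\tfrac12q_{xx},\\
R_3&=\rho(q_x-b)+q_{xx}-2p\,\big[\rho(G'+p_x)+a+p_{xx}\big].
\end{aligned}
$$

Let $\mathcal V_n$ be the span of the functions $x^j\sigma^k(\log\sigma)^l$ with integers $j,l\ge0$, $k\in\mathbb Z$ and $j+4k=n$. We call $n$ the weight. Weights add under multiplication. The derivative $\partial_x$ lowers the weight by $1$, because $\sigma_x=4x^{11}\sigma^{-2}$. Also $\sigma^2\partial_t=\nu^{-1}\partial_\sigma$, where $\partial_\sigma$ is taken at fixed $x$, and $\partial_\sigma$ maps $\mathcal V_{n+4}$ onto $\mathcal V_n$.

Start from

$$
\rho=\sigma,\qquad p=-\frac b{2a}\,\sigma,\qquad q=\frac{b\nu}2\,\sigma^2 .
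$$

Then $\rho^2p_t+a/2=0$, $\rho^2q_t-b\rho=0$ and $b\rho+2ap=0$. So, with $n=2$, all terms of $R_1$ have weight at least $n$, and all terms of $R_2,R_3$ have weight at least $n+4$.

Suppose that this holds for some $n\ge2$, and let $r_1,r_2,r_3$ be the components of weights $n,n+4,n+4$. Add a correction $(\rho_n,p_n,q_n)\in\mathcal V_{n+4}\times\mathcal V_{n+4}\times\mathcal V_{n+8}$. It creates no terms of lower weight, and it cancels $r_1,r_2,r_3$ if

$$
\nu^{-1}\partial_\sigma p_n-a\rho_n/\sigma=-r_1,\qquad \nu^{-1}\partial_\sigma q_n+b\rho_n=-r_2,\qquad b\rho_n+2ap_n=r_3 .
$$

Eliminating $\rho_n$ gives $\partial_\sigma(\sigma^2p_n)=\nu\sigma^2\big(ar_3/(b\sigma)-r_1\big)$. We can therefore solve for $p_n$, then $\rho_n$, then $q_n$, and the induction continues.

We sum the corrections by Borel's method. If $F\in\mathcal V_m$, every seminorm of $\chi(\sigma/\epsilon)F$ in $S^{(m-1)/4}$ tends to zero with $\epsilon$. Multiply the $n$-th correction by $\chi(\sigma/\epsilon_n)$, where $\epsilon_n\downarrow0$ is so small that these seminorms of order at most $n$ are below $2^{-n}$. The sum $(\bar\rho,\bar p,\bar q)$ differs from the uncut partial sums by elements of $S^\alpha$, with $\alpha\to\infty$. Hence

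$$
\bar\rho-\sigma\in S^{5/4},\qquad \bar p\in S^1,\qquad \bar q\in S^2,\qquad R_1,R_2,R_3\text{ are flat}. \tag{16}
$$

*Step 2: the form of the policy.* Choose $Q=[0,d]\times[-d,d]$, with $d<1$, so small that on $Q$, away from the origin,

$$
\sigma/2\le\bar\rho\le2\sigma\le1/(2\sup u^1),\qquad g^1_{xx}\ge a/2,\qquad D^1/g^1_{xx}<\varepsilon .
$$

With $\zeta=\chi(x/d)$, define for $0\le t\le d$

$$
\bar u=\zeta/\bar\rho+(1-\zeta)u^1,\qquad \bar g=G+\zeta\bar p,\qquad \bar f=-bx+\zeta\bar q .
$$

Then $\bar u\ge u^1$ and $s\bar u\le C$. By (16),

$$
|\mathcal L^{\bar u}\bar g|+|\mathcal L^{\bar u}\bar f|\le C_N(s^{1/2}+|x|)^N\qquad(N\ge1). \tag{17}
$$

Let $\ell_0$ be small, $\ell_k=2^{-k}\ell_0$ and $\tau_k=\nu\ell_k^6/3$. Thus $s=\ell_k^2$ at time $\tau_k$. In Steps 2–4, constants written $C$, $C_j$ or $C_N$ are independent of $k$ and $\ell_0$.

We take $u=u^1$ on $[\tau_0+\delta,T]$. On $[\tau_0,\tau_0+\delta]$ we take a smooth convex combination of $u^1$ and $\bar u$, with weights depending on time only, that equals $\bar u$ near $\tau_0$ and $u^1$ near $\tau_0+\delta$. By Lemma A.2, we can choose $\delta$ so small that $\operatorname{dist}_{\tau_0}(u,u^1)$ and the $\|\cdot\|_*$-changes of $g,f$ are below $\ell_0^6$. On $(0,\tau_0]$ we shall take

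$$
u=(1+\psi)\bar u,
$$

where $\psi$ is constructed successively on the intervals $[\tau_{k+1},\tau_k]$.

Let $\xi=g-\bar g-c_1$ and $\eta=f-\bar f-c_2$, with constants chosen so that both vanish at $(\tau_0,0)$. On the $k$-th interval write $\ell=\ell_k$ and

$$
s=\ell^2z,\quad z\in[\tfrac14,1],\qquad x=\ell y,\qquad \Xi=\frac{\xi}{\nu a\ell^2},\qquad H=-\frac{\eta}{\nu b\ell^4}.
$$

The error at time $\tau_k$ is measured by

$$
E_k=\sup_y\frac{|\Xi(1,y)|+|H(1,y)|}{\cosh y}.
$$

At time $\tau_0$, Taylor's formula, (7) and (16) give $|\xi_x|\le C(\ell_0^{3/2}+x^2)$ and $|\eta_x|\le C(\ell_0^{7/2}+x^4)$. Hence $E_0\le C\ell_0^{1/2}\le\ell_0^{1/4}$ for small $\ell_0$.

*Step 3: one correction.* Suppose that $E=E_k\le\ell^{1/4}$. Write

$$
L=\nu s^2\ell^2\mathcal L^u=\partial_z+\nu\ell s^2u\,\partial_y+\tfrac\nu2s^2u^2\,\partial_{yy},
$$

and let $\bar L$ be the same operator for $\bar u$. If $|\psi|\le\frac12$, both have bounded coefficients. Then $e^{C(1-z)}\cosh y$ and $e^{C(1-z)}\cosh2y$ are barriers for both.

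Put $y_\ell=\frac18\log(1/\ell)$. For $|y|\le y_\ell+2$ we have $\zeta=1$, and (16) gives

$$
s\bar u=1+O(\ell^{1/2}),\quad \bar g_x=O(1),\quad \bar g_{xx}=a+O(\ell),\quad \bar f_x=-b+O(\ell),\quad \bar f_{xx}=O(\ell^3). \tag{18}
$$

In this region $\bar L$ is uniformly parabolic, and all $(z,y)$-derivatives of its coefficients are bounded uniformly in $\ell$.

Let $\Xi^0,H^0$ solve $\bar L\Xi^0=\bar LH^0=0$ and agree with $\Xi,H$ at $z=1$. They are bounded by $CE\cosh y$. By the interior estimates, their derivatives of order $j$ are bounded by $C_jE\cosh y$ for $z\le\frac34$ and $|y|\le y_\ell+1$.

One control must remove two errors. We express both through a single function, an idea taken from the flat outputs of control theory (Fliess, Lévine, Martin and Rouchon, 1995). Put $w=z\Xi^0-H^0$, so that $\bar Lw=\Xi^0$. Fix a smooth $\varphi(z)$ equal to $0$ for $z\le\frac12$ and to $1$ for $z\ge\frac34$. Define

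$$
\Xi^*=\varphi\,\Xi^0+\varphi'w,\qquad H^*=z\Xi^*-\varphi w,\qquad \Psi=-2\varphi'\Xi^0-\varphi''w .
$$

Since $\bar L(\varphi w)=\Xi^*$, we have

$$
\bar L\Xi^*=-\Psi,\qquad \bar LH^*=-z\Psi. \tag{19}
$$

The pair $(\Xi^*,H^*)$ equals $(\Xi,H)$ at $z=1$ and vanishes for $z\le\frac12$.

Let $\psi$ be $\Psi$ times a cutoff in $y$ that equals $1$ for $|y|\le y_\ell$, vanishes for $|y|\ge y_\ell+1$, and has derivatives bounded uniformly in $\ell$. Then $\psi$ is supported in $\frac12\le z\le\frac34$. On its support,

$$
|\partial_{z,y}^j\psi|\le C_jE\cosh y\le C_jE\ell^{-1/8}. \tag{20}
$$

In particular $|\psi|\le\frac12$ for small $\ell_0$. Since $\mathcal L^ug=\mathcal L^uf=0$, the true errors satisfy

$$
\begin{aligned}
L\Xi&=-\frac{s^2}{a}\Big[\mathcal L^{\bar u}\bar g+\psi\bar u\bar g_x+(\psi+\tfrac12\psi^2)\bar u^2\bar g_{xx}\Big],\\
LH&=\frac{zs}{b}\Big[\mathcal L^{\bar u}\bar f+\psi\bar u\bar f_x+(\psi+\tfrac12\psi^2)\bar u^2\bar f_{xx}\Big].
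\end{aligned}
$$

We compare these equations with (19). There are three discrepancies.

1. By (17), (18) and (20), the right sides differ from $-\psi$ and $-z\psi$ by at most $(C_N\ell^N+C\ell^{1/2}E+CE^2)\cosh2y$.
2. The difference $\Psi-\psi$ is supported in $|y|\ge y_\ell$, so it is at most $C\ell^{1/8}E\cosh2y$ in absolute value.
3. The terms $(L-\bar L)\Xi^*$ and $(L-\bar L)H^*$ vanish off the support of $\psi$ and are at most $CE^2\cosh2y$ in absolute value.

The maximum principle therefore gives, for $\frac14\le z\le1$,

$$
|\Xi-\Xi^*|+|H-H^*|\le(C\ell^{1/8}E+C_N\ell^N)\cosh2y. \tag{21}
$$

At $z=\frac14$ we have $\Xi^*=H^*=0$. Passing to the next interval doubles $y$ and multiplies $\Xi$ and $H$ by $4$ and $16$. Hence

$$
E_{k+1}\le C\ell_k^{1/8}E_k+C_N\ell_k^N\qquad(N\ge1). \tag{22}
$$

With $N=1$ and $\ell_0$ small, this preserves $E_k\le\ell_k^{1/4}$, so the construction continues for all $k$. Repeated use of (22) then gives $E_k=O(\ell_k^N)$ for every $N$.

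On the support of the $k$-th correction, $\sigma$ is comparable to $\ell_k^2$. By (20), $\psi$ is flat. These supports accumulate only at the origin, so $u$ is smooth up to $t=0$ away from the origin. By (21), $\xi$ and $\eta$ are $O(s^N)$ for every $N$ on each region $\{x^2\le As\}$ with $A$ fixed.

*Step 4: implementability.* We have $\|\bar u\|_{C^2}+\|\bar u^2\|_{C^2}\le Cs^{-5/2}$ and $dt=\nu s^2ds$. The integral of these norms over $(0,\tau_0]$ is thus at most $C\ell_0$. By (20), the $k$-th correction changes the norms by at most $C\ell_k^{-6+1/8}$, during a time at most $C\ell_k^6$. Therefore

$$
\operatorname{dist}_t(u,u^1)\le C\ell_0^{1/8}\qquad\text{for all }t>0 .
$$

By Lemma A.2, $\|g-g^1\|_*+\|h-h^1\|_*\le C\ell_0^{1/8}$ on $(0,T]$. In particular $g-x$ and $v$ are bounded.

Outside $Q$ we have $u=u^1$. There $g_x+ug_{xx}$, $\gamma^u$ and $P$ converge uniformly to their values for $u^1$ as $\ell_0\to0$.

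Inside $Q$ we have $\rho:=1/u\le1/u^1$, and $\rho g_x+g_{xx}\ge a/4$ for small $\ell_0$. Uniformly as $\ell_0\to0$,

$$
\lambda=\frac{\rho h_x+h_{xx}}{\rho g_x+g_{xx}}=\lambda^1+\frac{D^1-\rho P^1}{\rho g^1_x+g^1_{xx}}+o(1).
$$

The last fraction lies in $[0,\varepsilon)$, because $D^1=P^1/u^1\ge\rho P^1$ and $D^1/g^1_{xx}<\varepsilon$. Hence $P\ge P^1-o(1)$ and $|\gamma^u-\gamma^{u^1}|\le\varepsilon+o(1)$.

We now fix $\ell_0$ small. This proves (a) and the bound in (c). Part (b), with $\kappa=3/\nu$, follows from (16) and the flatness of $\psi$.

*Step 5: smoothness of the induced trade-off.* We first show that $\xi$ and $\eta$ are flat. The sources $\mathcal L^u\xi$ and $\mathcal L^u\eta$ are flat and satisfy a bound of the form (17). The operator

$$
\mathcal K=\nu s^2\mathcal L^u=\partial_s+\nu s^2u\,\partial_x+\tfrac\nu2s^2u^2\partial_{xx}
$$

has bounded coefficients. For even $N\ge4$, let $\Phi=x^N-Ksx^{N-2}$. On the region $\{0<s\le\ell_0^2,\ 2Ks\le x^2\le1\}$ we have

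$$
\Phi\ge\tfrac12x^N,\qquad \mathcal K\Phi\le(CN^2-K)\,x^{N-2}.
$$

Take $K=CN^2+1$. On the boundary $x^2=2Ks$, Step 3 gives $|\xi|+|\eta|=O(x^N)$. On the rest of the parabolic boundary, $|x|$ is bounded below and $\xi,\eta$ are bounded. The maximum principle shows that $|\xi|+|\eta|$ is at most a multiple of $\Phi$ in the region. Combined with Step 3 for $x^2\le2Ks$, this shows that $\xi$ and $\eta$ are $O(\sigma^N)$ near the origin for every $N$.

Next take a point $(t,x)$ near the origin and let $\sigma_0=\sigma(t,x)$. On the rectangle

$$
[t,t+\sigma_0^3]\times[x-\sigma_0^{1/2},x+\sigma_0^{1/2}],
$$

the function $\sigma$ is comparable to $\sigma_0$, since $x^{12}$ varies by $O(\sigma_0^{13/4})$. Rescale this rectangle to unit size. Then $\sigma_0^3\mathcal L^u$ has diffusion coefficient $\frac12\sigma_0^2u^2$ and drift $\sigma_0^{5/2}u$. It is uniformly parabolic, and its coefficients are bounded in every $C^j$, because $u\in S^{-1}$ and $\sigma u\to1$. The interior estimates show that every derivative of $\xi$ and $\eta$ is $O(\sigma^N)$ for every $N$. Thus both are flat.

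Away from the origin, the interior estimates show that $g$ and $h$, and hence $\gamma^u$, are smooth up to $t=0$. Near the origin, $\rho-\bar\rho$, $\xi$, $\eta$ and $R_3$ are flat, and $\rho g_x+g_{xx}\ge a/4$. Therefore

$$
\lambda-\lambda^*=\frac{\rho f_x+f_{xx}}{\rho g_x+g_{xx}}=2\bar p+\text{flat}.
$$

Since $g=G+\bar p+c_1+\xi$, the singular term $\bar p$ cancels in $\gamma^u=\lambda-2g$:

$$
\gamma^u=\lambda^*-2c_1-2G(x)+\text{flat}. \tag{23}
$$

So $\gamma^u$ is $C^\infty$ at the origin as well. Finally, the uniform $\|\cdot\|_*$ bounds of Step 4 and the argument at the end of Appendix A show that $\gamma^u-2u_\infty$ is rapidly decreasing, uniformly down to $t=0$. $\Box$

### Appendix E: The Proof of Theorem 3.1

Choose a smooth $\gamma_1$, constant for large $|x|$, with $\varepsilon/4\le\gamma_1-\gamma_0\le\varepsilon/2$. Take it constant if $\gamma_0$ is constant. Put $u^0(t,x)=\gamma_1(T,x)/2$ and $\varepsilon'=\varepsilon/20$.

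By Lemma A.2, the moments of $u^0$ differ from $g^\infty,h^\infty$ by $O(T-t)$ in $\|\cdot\|_*$. For $t^*$ close to $T$, the policy $u^0$ is therefore implementable on $[t^*,T]$, with $|\gamma^{u^0}-\gamma_1|\le\varepsilon'$. In the constant case this holds for every $t^*$.

Apply Propositions 3.2 and 3.3 with $\varepsilon'$. For the resulting policy $u$, the function $\gamma^u-\gamma_1$ is rapidly decreasing on $[t^*,T]\times\mathbb R$ and bounded by $\varepsilon/5$. Extend it to $t<t^*$ by the reflection in time of Seeley (1964), which preserves smoothness and rapid decrease. Cut the extension off just below $t^*$, so that its supremum norm stays below $\varepsilon/4$. Adding $\gamma_1$ gives $\gamma\in\Gamma$ with $\sup|\gamma-\gamma_0|<\varepsilon$ and $\gamma=\gamma^u$ for $t>t^*$.

Proposition 3.1 gives (i), and Proposition 3.3 gives (ii). A time consistent policy on $[t_1,T]$ with $t_1\le t^*$ would equal $u$ for $t>t^*$, by (i). It would then be unbounded near $(t^*,x^*)$, contrary to its continuity. This proves (iii). $\Box$

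### Appendix F: The Proof of Theorem 4.1

Condition (5) becomes the minimization of $\frac12D|\hat{\mathbf u}|^2-P\boldsymbol\theta'\hat{\mathbf u}$ over $\hat{\mathbf u}\in\mathcal A$. We have $\boldsymbol\theta'\hat{\boldsymbol\theta}=|\hat{\boldsymbol\theta}|^2=1$. If $P>0$, a minimizer therefore exists only when $D>0$, and it is then $(P/D)\hat{\boldsymbol\theta}$. A policy of the form $u\hat{\boldsymbol\theta}$ generates the dynamics (2). So the policy of Theorem 3.1, multiplied by $\hat{\boldsymbol\theta}$, is time consistent on $[t_1,T]$ for $t_1>t^*$.

Step 1 of Appendix B used three properties of the competing policy: it is Lipschitz, its wealth is a risk-neutral martingale, and the minimum in (5) is nonpositive. All three hold here, the last because $\mathbf 0\in\mathcal A$. That step gives $P>0$ near $t_2$, so the competitor is a positive multiple of $\hat{\boldsymbol\theta}$ there. Step 2 then applies unchanged. Uniqueness, and with it nonexistence for $t_1\le t^*$, follow. $\Box$
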